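# The Computational Price of Signs in Kernel Pre Density Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a density $p=f^2$ can be estimated in polynomial time when $f$ lies in the unit ball of a reproducing kernel Hilbert space and may change sign. Let $\tau_m$ be the sum of the kernel eigenvalues beyond the $m$-th. If $f\ge0$, or if time is unlimited, the squared Hellinger risk $\min_m\{m/N+\sqrt{\tau_m/N}\}$ is attainable up to a logarithm. We prove that for arbitrary signs a semidefinite relaxation of the penalised likelihood attains the same expression with $m/N$ replaced by $m^2/N$. We then prove that this is optimal among all polynomial time estimators, for every decay profile, under the planted Boolean vector conjecture. For eigenvalues $j^{-\beta}$, the exponent drops from $\beta/(\beta+1)$ to exactly $(\beta+1)/(\beta+3)$, and this happens already for the Gaussian kernel. Without any conjecture, the slower rate is the minimax rate for sums of squares.

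## 1 Introduction

A convenient way to model a density is as a square. Non-negativity is then automatic, and the total mass is a Hilbert norm. Given i.i.d. points $x_1,\dots,x_N$ and a Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$, the natural objective is

$$L(f)=-\frac1N\sum_{i=1}^N\log f^2(x_i)+\|f\|_a^2,\qquad \|f\|_a^2=\|f\|_{L_2}^2+a\|f\|_{\mathcal H}^2. \tag{1}$$

Kozdoba, Perets and Mannor (2023) developed this approach for Sobolev spaces in any dimension, under the name SOSREP. They call the possibly unnormalised function $f^2$ a *pre-density*.

One would like an estimator of this kind to *(i)* cover every density in the model, *(ii)* converge at the statistical rate, and *(iii)* run in polynomial time. The obstacle is that (1) is not convex, because the data do not reveal the sign of $f$.

Two remedies are in use. Kozdoba et al. optimise over the cone of functions that are positive on the data. This suits a non-negative root, but roots such as polynomials and wave functions change sign, and then $|f|$ need not lie in $\mathcal H$. Marteau-Ferey et al. (2020) replace $f^2$ by a sum of squares. This is convex and indifferent to signs, but it squares the number of parameters.

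We determine the statistical cost of the second remedy, and we show, under an average case hardness conjecture, that no efficient method avoids it. For eigenvalues of order $j^{-\beta}$ with $\beta>1$, and for spaces of dimension $D$, the squared Hellinger rates are as follows, up to factors $N^{o(1)}$.

| | Eigenvalues $j^{-\beta}$ | Dimension $D$ |
|---|---|---|
| $f\ge0$, convex optimisation | $N^{-\beta/(\beta+1)}$ | $D/N$ |
| Any signs, unlimited time | $N^{-\beta/(\beta+1)}$ | $D/N$ |
| Any signs, polynomial time | $N^{-(\beta+1)/(\beta+3)}$ | $\min\{\sqrt{D/N},\,D^2/N\}$ |

The first two rows are classical rates and serve as benchmarks. Our subject is the third row, which we establish for every decay profile. Its upper bounds are unconditional. Its lower bounds come from a reduction and apply to estimators with arbitrary outputs. Thus, under the conjecture, *(i)*, *(ii)* and *(iii)* cannot hold together.

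Section 2 discusses earlier work, and Section 3 defines the estimators. The upper and lower bounds are stated in Sections 4 and 5, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Literature and Related Work

Penalising the root of a density goes back to Good and Gaskins (1971). Kozdoba et al. (2023) prove consistency of the cone minimiser, and leave rates and high probability bounds open. Test based estimators (Birgé, 2006; Baraud and Birgé, 2018) attain entropy rates in great generality, but are not efficient as defined. Compton and Li (2026) give fast Hellinger estimators for several other classes.

Sums of squares, or PSD models, were studied by Marteau-Ferey et al. (2020) and by Rudi and Ciliberto (2021), who obtain $L_2$ rates for certain smooth densities. Tsuchida et al. (2025) treat parametric squared families. Chen and Kalavasis (2026) learn Gaussian mixtures by a PSD likelihood fit.

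In dimension $D$, efficient algorithms with log-loss regret $\tilde O(\sqrt{DN})$ and $\tilde O(D^2)$ are known from quantum state learning (Lin et al., 2020; Tseng et al., 2023). We therefore claim only the lower bound in that case. For eigenvalues $j^{-\beta}$, balancing the truncation error $D^{-\beta}$ against $D^2/N$ gives $N^{-\beta/(\beta+2)}$, which our upper bound improves polynomially.

Maximising a product of quadratic forms on a sphere is hard (Yuan and Parrilo, 2022), but this does not rule out other estimators. We follow the strategy of turning an improper learner into a test (Daniely et al., 2014). It has been used for tensor completion (Foster and Risteski, 2019) and sparse regression (Buhai et al., 2024). We know of no published computational lower bound for the present estimation problem.

Our upper bound uses three existing ideas:

- the basic inequality for convex density classes (van de Geer, 2000);
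- offset symmetrisation (Liang et al., 2015);
- the Wills functional (Vitale, 1996; see Mourtada, 2023, for statistical uses).

The construction behind Theorem 6 perturbs the identity matrix, as in lower bounds for tomography (Koltchinskii and Xia, 2015).

## 3 The Estimators

### 3.1 The Basic Framework

A *model* consists of a $\sigma$-finite measure space $(\mathcal X,\mu)$ and a separable real RKHS $\mathcal H$ with a measurable kernel $k$ satisfying $\int k(x,x)\,d\mu<\infty$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm, $|\cdot|$ for Euclidean norms, and $h(q,p)=\|\sqrt q-\sqrt p\|$. The kernel of $(\mathcal H,\|\cdot\|_a)$ is $k^a$.

The operator $\Sigma=\int k_x\otimes k_x\,d\mu$ on $\mathcal H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its nonzero eigenvalues are those of the integral operator of $k$. Put

$$\tau_m=\sum_{j>m}\lambda_j=\min_{\dim E\le m}\int\operatorname{dist}_{\mathcal H}^2(k_x,E)\,d\mu(x). \tag{2}$$

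We consider two classes of probability densities:

- $\mathcal P$ consists of the squares $f^2$ with $\|f\|_{\mathcal H}\le1$.
- $\mathcal Q\supset\mathcal P$ consists of the finite sums $\sum_l f_l^2$ with $\sum_l\|f_l\|_{\mathcal H}^2\le1$.

The sample is drawn from $p$. Expectation under $p$ is denoted by $P$, and the sample average by $P_N$. Estimators may return pre-densities, since normalising at most doubles $h$.

A *profile* is a sequence $1=t_0\ge t_1\ge\cdots>0$. Let $\mathcal M(t,\Lambda)$ be the class of models with $\tau_j\le\Lambda t_j$ for all $j\ge0$, and set

$$r_s(N)=\min_{m\ge1}\Big\{\frac{m^s}{N}+\sqrt{\frac{t_m}{N}}\Big\},\qquad s=1,2 .$$

Eigenvalues of order $j^{-\beta}$ correspond to $t_j=(j+1)^{1-\beta}$. In that case $r_1\asymp N^{-\beta/(\beta+1)}$ and $r_2\asymp N^{-(\beta+1)/(\beta+3)}$.

Throughout, $N\ge3$, $a\in(0,1]$ and $\ell=\log(2N+\tau_0/a)$. The letter $C$ denotes absolute constants.

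### 3.2 The Global Minimiser and the Positive Cone

**Proposition 1.** *Let $p=(f^*)^2$ with $\|f^*\|_{\mathcal H}\le1$. If an estimator $\hat f\in\mathcal H$ satisfies $L(\hat f)\le L(f^*)+a$, then*

$$\mathbb E\exp\Big(\frac N4h^2(\hat f^2,p)\Big)\le e^{aN}\prod_j\Big(1+\frac{2\lambda_j}{a}\Big).$$

*Consequently, for every $m\ge1$,*

$$\mathbb E\,h^2(\hat f^2,p)\le C\Big(a+\frac{\ell m}{N}+\frac{\tau_m}{aN}\Big). \tag{3}$$

The hypothesis holds for the global minimiser of (1). If $f^*\ge0$, it also holds for the minimiser over the cone $\{f:f(x_i)>0\text{ for all }i\}$, where $L$ is convex. With $a=r_1(N)$, both have risk $O(r_1\log N)$ on $\mathcal M(t,\Lambda)$.

### 3.3 The Relaxed Estimator

The relaxation of (1) maximises $P_N\log q$ over $q=\sum_l f_l^2$ with $\sum_l\|f_l\|_a^2=1$. We solve it approximately by a Frank–Wolfe iteration, in the manner of Khachiyan (1996).

Start from $q=\frac1N\sum_i(k^a_{x_i})^2/k^a(x_i,x_i)$. While some $u\in\operatorname{span}\{k^a_{x_i}\}$ with $\|u\|_a=1$ has $\bar w:=P_N(u^2/q)>1+a$, set

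$$q\leftarrow(1-s)q+su^2,\qquad s=\frac{\bar w-1}{2N\bar w^2}.$$

Symmetric Gaussian elimination finds such a $u$ or certifies that none exists. As in SOSREP, only the matrix $(k^a(x_i,x_j))$ is needed.

**Lemma 2.** *The iteration stops after at most $16Na^{-2}\log N$ updates. Its output $\hat q=\sum_l f_l^2$ satisfies*

$$\sum_l\|f_l\|_a^2=1,\qquad P_N(f^2/\hat q)\le(1+a)\|f\|_a^2\quad\text{for all }f\in\mathcal H. \tag{4}$$

## 4 Risk of the Relaxed Estimator

**Theorem 3.** *In every model, for every $p\in\mathcal Q$ and every $m\ge1$,*

$$\mathbb E\,h^2(\hat q,p)\le C\Big(a+\frac{\ell m^2}{N}+\frac{\ell\tau_m}{aN}\Big).$$

*In particular, with $a=r_2(N)$ the estimator runs in polynomial time and has risk $O(r_2\log N)$ on $\mathcal M(t,\Lambda)$, with a constant depending only on $\Lambda$.*

Compared with (3), the $m$ leading directions now cost $m^2$. The remaining directions cost what they did before, up to a logarithm. No pointwise bounds on $p$ or on the eigenfunctions are assumed.

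If $\mathcal H$ has dimension $D\le N$ and carries the $L_2$ norm, take $(m,a)=(D,1/N)$ or $(1,\sqrt{D/N})$. This gives risk $O(\min\{D^2/N,\sqrt{D/N}\}\log N)$.

## 5 Optimality

### 5.1 The Planted Boolean Vector Problem

Fix $\eta\in(0,1)$, and let $M=2\lfloor n^{2-\eta}/2\rfloor$ and $\sigma=n^{-3/2}$. We observe $z_1,\dots,z_M\in\mathbb R^n$.

Under the *null*, the $z_i$ are independent standard Gaussians. In the *planted* case, $\theta$ is uniform on the unit sphere, and given $\theta$ the $z_i$ are independent. Each is standard Gaussian on $\theta^\perp$ and, independently,

$$\langle z_i,\theta\rangle=\sqrt{1-\sigma^2}\,s_i+\sigma g_i,$$

where $s_i$ is a uniform sign and $g_i\sim\mathcal N(0,1)$.

**Conjecture 4.** *For every $\eta\in(0,1)$, no sequence of randomised polynomial time tests has both error probabilities tending to zero along an infinite set of $n$.*

Tests may receive integer parameters of size polynomial in $n$. We count real arithmetic, elementary functions, and Gaussian and uniform sampling at unit cost.

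This is the conjectured $n^2$ sample barrier for finding a Boolean vector in a random subspace, or for clustering two Gaussians with unknown covariance (Ghosh et al., 2020; Mao and Wein, 2021; Davis et al., 2021). Low degree tests fail below the barrier even without noise. Diakonikolas et al. (2024) prove sum-of-squares lower bounds at larger noise levels. Some noise is necessary, since lattice methods succeed when it is exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022).

### 5.2 Lower Bounds

All our hard models have finite $\mathcal X$. The estimator receives $\mu$, the full kernel matrix and the sample, and it returns any non-negative function on $\mathcal X$. It is *efficient* if it runs in time polynomial in $|\mathcal X|$ and $N$. The estimator of Theorem 3 is efficient in this sense, since $k^a$ is obtained from $k$ and $\mu$ by one matrix inversion.

**Theorem 5.** *Assume Conjecture 4. Fix $\varepsilon\in(0,1)$ and an efficient estimator. Consider its worst case risk over $p\in\mathcal P$ and over the indicated models. For all sufficiently large $N$, the following hold.*

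*(a) For any fixed profile $t$, the risk on $\mathcal M(t,4)$ is at least $N^{-\varepsilon}r_2(N)$.*

*(b) Let $t_j=(j+1)^{1-\beta}$ with $\beta>1$. Restrict to models in $\mathcal M(t,2^{\beta+4})$ where $\mathcal X$ is a subset of a Euclidean space and $k(x,x')=e^{-|x-x'|^2/2}$. The risk is still at least $N^{-\varepsilon}r_2(N)\asymp N^{-\frac{\beta+1}{\beta+3}-\varepsilon}$.*

*(c) Let $N=\lceil D^\alpha\rceil$ with $\alpha>1$ fixed. On spaces of dimension at most $D$ with the $L_2$ norm, the risk is at least $N^{-\varepsilon}\min\{\sqrt{D/N},D^2/N\}$.*

The rate $r_2$ also has a purely statistical meaning, which needs no conjecture.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every profile $t$ and all large $N$, every estimator has worst case risk at least $c\,r_2(N)/\log N$ over $\mathcal M(t,4)$ and $p\in\mathcal Q$.*

In words, an efficient estimator gains nothing in the worst case from knowing that $p$ is a single square rather than a sum of squares.

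## 6 Conclusion

The two remedies for the non-convexity of (1) each have a precise role. The positive cone attains the statistical rate when the root is non-negative. For unknown signs, the semidefinite relaxation attains $r_2$, and under Conjecture 4 no efficient estimator improves on it polynomially.

The lower bounds are worst case over the reference measure, and the dimension in Theorem 5(b) grows with $N$. They do not assert hardness for a fixed model, such as a Sobolev space with Lebesgue measure. Deciding which fixed models exhibit the gap remains open.

---

# Supplementary Material

Section A proves Proposition 1 and Lemma 2. Section B proves Theorem 3. Section C proves Theorems 5 and 6.

## A Basic Properties of the Estimators

### A.1 Proof of Proposition 1

We bound a supremum by an integral, as in the pointwise estimate for Fock spaces (Bargmann, 1961). Put $v=\sqrt p$ and

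$$H(f)=\prod_i\frac{f(x_i)}{v(x_i)},\qquad \Phi(f)=|H(f)|\exp\Big(\frac N4\big\||f|-v\big\|^2-\frac N2\|f\|_a^2\Big).$$

Since $\|f^*\|_a^2\le1+a$, the hypothesis gives $\Phi(\hat f)\ge\exp\big(\frac N4h^2(\hat f^2,p)-\frac N2-aN\big)$. It therefore suffices to prove

$$\mathbb E\sup_{f\in\mathcal H}\Phi(f)\le e^{-N/2}\prod_j(1+2\lambda_j/a). \tag{5}$$

Rescaling an eigenbasis of $\Sigma$ gives a $\|\cdot\|_a$-orthonormal basis $(e_j)$ that is orthogonal in $L_2$. Here $s_j:=\|e_j\|^2=\lambda/(\lambda+a)$, where $\lambda$ is the eigenvalue of $e_j$. By continuity and monotone convergence, we may restrict the supremum to the real span of $e_1,\dots,e_d$. Identify the complex span with $\mathbb C^d$ and define

$$I=\int_{\mathbb C^d}|H(w)|\exp\Big(\frac N2\big\||w|-v\big\|^2-\frac N2\|w\|_a^2\Big)dw .$$

The inequality $x\le e^{x-1}$ gives

$$\mathbb E|H(w)|=\langle|w|,v\rangle^N\le\exp\Big(\frac N2\big(\|w\|^2-1-\||w|-v\|^2\big)\Big).$$

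Hence $\mathbb EI\le e^{-N/2}(2\pi/N)^d\prod_{j\le d}(1-s_j)^{-1}$.

For real $f$, substitute $w=f+g$ and use $\||w|-v\|^2\ge\frac12\||f|-v\|^2-\|g\|^2$. This gives

$$I\ge e^{\frac N4\||f|-v\|^2-\frac N2\|f\|_a^2}\int\big|H(f+g)e^{-N\langle g,f\rangle_a}\big|\,e^{-\frac N2(\|g\|_a^2+\|g\|^2)}dg .$$

The function inside the modulus is entire in $g$, and the weight is invariant under $g\mapsto e^{i\vartheta}g$. The mean value property yields

$$I\ge\Phi(f)(2\pi/N)^d\prod_{j\le d}(1+s_j)^{-1}.$$

Since $(1+s_j)/(1-s_j)=1+2\lambda/a$, this proves (5). For (3), apply Jensen's inequality and bound $\log(1+2\lambda_j/a)$ by $2\ell$ for $j\le m$ and by $2\lambda_j/a$ for $j>m$. ∎

### A.2 Proof of Lemma 2

The condition $\sum_l\|f_l\|_a^2=1$ holds initially and is preserved. It implies $q(x_i)\le k^a(x_i,x_i)$. Initially $q(x_i)\ge k^a(x_i,x_i)/N$, which is positive almost surely. Thus $P_N\log q$ can increase by at most $\log N$ in total.

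In an update, put $w=u^2/q$. Then $P_N(w-1)^2\le P_Nw^2\le N\bar w^2$, and $s\le1/8$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the increase is at least

$$s(\bar w-1)-s^2N\bar w^2=\frac{(\bar w-1)^2}{4N\bar w^2}\ge\frac{a^2}{16N}.$$

This bounds the number of updates. At termination, (4) holds on the span of the $k^a_{x_i}$. It extends to $\mathcal H$, because projecting onto that span preserves the values $f(x_i)$ and does not increase $\|f\|_a$. ∎

## B The Upper Bound

### B.1 Overview of the Proof

Condition (4) reduces the problem to a Gaussian process indexed by the roots $\sqrt q$. We split each root into the root of a $2m\times2m$ quadratic form and a remainder. The first part is covered by a net of log-cardinality about $m^2$.

For the remainder, we write $\sqrt q$ as an average of absolute values of Gaussian functions. Gaussian width does not increase under averaging. So the remainder is no more complex than it would be for a single square.

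### B.2 A Geometric Lemma

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^N$. For bounded $S\subset\mathbb R^N$, define

$$\omega(S)=\mathbb E\sup_{y\in S}\langle\gamma,y\rangle,\qquad W(S)=\mathbb E\exp\sup_{y\in S}\big(\langle\gamma,y\rangle-\tfrac12|y|^2\big).$$

Clearly $W$ is monotone, and subadditive under unions. We use three standard facts.

- **(F1)** $W(S)\le e^{\omega(S)}$ (Vitale, 1996).
- **(F2)** If $|F(s)-F(s')|\le|G(s)-G(s')|$ for all $s,s'\in S$, then $\omega(F(S))\le\omega(G(S))$. This is the Sudakov–Fernique inequality.
- **(F3)** If $S_1,\dots,S_K$ lie in the centred ball of radius $R$, then $\omega(\bigcup_j S_j)\le\max_j\omega(S_j)+R\sqrt{2\log K}$. This follows from Gaussian concentration.

Fix $\psi_1,\dots,\psi_N\in\mathcal H$. Let $\hat\lambda_j$ and $\hat\tau_m$ be the eigenvalues and tail sums of $\hat\Sigma=\sum_i\psi_i\otimes\psi_i$. For a finite rank operator $A\succeq0$, put $\rho(A)=(\langle\psi_i,A\psi_i\rangle^{1/2})_{i\le N}$.

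**Lemma 7.** *Let $\Psi:\mathbb R\to\mathbb R$ be 1-Lipschitz, acting coordinatewise, and let $S_J=\{\Psi(\rho(A)):\operatorname{tr}A\le J\}$. If $m\ge1$ and $\ell'\ge\log(2+NJ\hat\tau_0)$, then*

$$\log W(S_J)\le C\big(m^2\ell'+\sqrt{J\hat\tau_m\ell'}\big).$$

*Proof.* By rescaling the $\psi_i$, assume $J=1$. Let $\Pi$ project onto the $2m$ leading eigenvectors of $\hat\Sigma$, with $\Pi=I$ if $\dim\mathcal H<2m$. Set

$$T=\{\rho(A)-\rho(\Pi A\Pi):\operatorname{tr}A\le1\}.$$

*Step 1: the leading part.* We have $\rho(\Pi A\Pi)_i=\|E\psi_i\|_{\mathcal H}$ with $E=(\Pi A\Pi)^{1/2}$. The operator $E$ lies in the Hilbert–Schmidt unit ball of a space of dimension at most $4m^2$. The map $E\mapsto(\|E\psi_i\|_{\mathcal H})_i$ is $\sqrt{\hat\tau_0}$-Lipschitz. Hence the vectors $\rho(\Pi A\Pi)$ have an $N^{-1/2}$-net $\mathcal N$ with $\log|\mathcal N|\le Cm^2\ell'$.

Writing $B_2$ for the Euclidean unit ball,

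$$S_1\subset\bigcup_{y\in\mathcal N}\Psi\big(y+T+N^{-1/2}B_2\big).$$

Width is translation invariant, so (F1) and (F2) give

$$\log W(S_1)\le Cm^2\ell'+\omega(T)+1. \tag{6}$$

*Step 2: reduction to rank one.* For $f\in\mathcal H$, define

$$u(f)_i=|\langle f,\psi_i\rangle|-|\langle\Pi f,\psi_i\rangle|,\qquad U=\{u(f):\|f\|_{\mathcal H}\le1\}.$$

If $f$ is a centred Gaussian with covariance $A$, then

$$\rho(A)-\rho(\Pi A\Pi)=\sqrt{\pi/2}\;\mathbb E\,u(f).$$

The map $u$ is positively homogeneous, $0\in U$, and $\mathbb E\|f\|_{\mathcal H}\le1$. Therefore $\omega(T)\le\sqrt{\pi/2}\,\omega(U)$.

*Step 3: the width of $U$.* For $b$ in the unit ball of the range of $\Pi$, let

$$U_b=\{u(b+c):\Pi c=0,\ \|c\|_{\mathcal H}\le1\}.$$

Since $|u(b+c)_i-u(b+c')_i|\le|\langle c-c',\psi_i\rangle|$, fact (F2) gives

$$\omega(U_b)\le\mathbb E\Big\|\sum_i\gamma_i(I-\Pi)\psi_i\Big\|_{\mathcal H}\le\sqrt{\hat\tau_m}.$$

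Also $|u(b+c)|^2\le\langle c,\hat\Sigma c\rangle\le\hat\lambda_{2m+1}\le\hat\tau_m/m$.

The map $b\mapsto u(b+c)$ is $2\sqrt{\hat\tau_0}$-Lipschitz. So $U$ lies within distance $N^{-1/2}$ of a union of at most $e^{Cm\ell'}$ sets $U_b$. By (F3),

$$\omega(U)\le1+\sqrt{\hat\tau_m}+\sqrt{\hat\tau_m/m}\,\sqrt{Cm\ell'}\le1+C\sqrt{\hat\tau_m\ell'}.$$

Substituting into (6) completes the proof. ∎

### B.3 Proof of Theorem 3

For finite rank $A\succeq0$, let $q_A(x)=\langle k_x,Ak_x\rangle_{\mathcal H}$. Then $\hat q=q_{\hat A}$ with $\hat A=\sum_lf_l\otimes f_l$. By (4), $\int\hat q+a\operatorname{tr}\hat A=1$. All suprema below are over $\operatorname{tr}A\le1/a$.

*The basic inequality.* With the convention $0/0=0$, put

$$g_A=\frac{q_A-p}{q_A+p},\qquad\Delta_A=\int\frac{(q_A-p)^2}{q_A+p}\,d\mu .$$

Direct computation gives

$$h^2(q_A,p)\le\Delta_A,\qquad Pg_A^2\le\Delta_A,\qquad 2Pg_A=\int q_A-1-\Delta_A .$$

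Summing (4) over the squares that form $p$ gives $P_N(p/\hat q)\le(1+a)^2\le1+3a$. Since $\frac{1-x}{1+x}\ge\frac{1-x}2$ for $x\ge0$, it follows that $2P_Ng_{\hat A}\ge-3a$. Hence

$$\Delta_{\hat A}+a\operatorname{tr}\hat A\le3a+2(P_N-P)g_{\hat A},$$

and so

$$\tfrac12h^2(\hat q,p)\le3a+Z,\qquad Z=\sup_A\big\{2(P_N-P)g_A-\tfrac12Pg_A^2-a\operatorname{tr}A\big\}. \tag{7}$$

*Symmetrisation.* Let $G_A=2g_A+g_A^2/4$. Since $|g_A|\le1$, we have $G_A^2/21\le g_A^2/4$. Therefore

$$2(P_N-P)g_A-\tfrac12Pg_A^2=(P_N-P)G_A-\tfrac14(P_N+P)g_A^2\le(P_N-P)G_A-\tfrac1{21}(P_N+P)G_A^2 .$$

By Jensen's inequality, we may replace $P$ by the average over an independent sample. Exchanging the two samples coordinatewise introduces uniform signs $\epsilon_i$ and leaves the quadratic term unchanged. Split the supremum between the two samples, and apply Jensen again with $\epsilon_i=\sqrt{\pi/2}\,\mathbb E[\gamma_i\mid\operatorname{sign}\gamma_i=\epsilon_i]$. We obtain

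$$\mathbb EZ\le2\,\mathbb E\sup_A\Big\{\frac1N\sum_i\Big(\sqrt{\tfrac\pi2}\,\gamma_iG_A(x_i)-\frac{G_A^2(x_i)}{21}\Big)-\frac a2\operatorname{tr}A\Big\}.$$

Set $c_0=\frac2{21}\sqrt{2/\pi}$, $C_0=21\pi/4$, $\kappa=aN/(2C_0)$ and $y_A=(c_0G_A(x_i))_i$. The last display reads

$$\mathbb EZ\le\frac{2C_0}N\,\mathbb EX,\qquad X=\sup_A\big\{\langle\gamma,y_A\rangle-\tfrac12|y_A|^2-\kappa\operatorname{tr}A\big\}. \tag{8}$$

*Bounding $X$.* Take $\psi_i=k_{x_i}/\sqrt{p(x_i)}$. Then $y_A=\Psi(\rho(A))$, where $\Psi(\rho)=c_0(2g+g^2/4)$ with $g=(\rho^2-1)/(\rho^2+1)$. This function has Lipschitz constant at most $5c_0<1$. Since $\mathbb E\hat\Sigma\preceq N\Sigma$, the variational formula (2) gives $\mathbb E\hat\tau_j\le N\tau_j$ for all $j$.

The event $\hat\tau_0>N^2\tau_0$ has probability at most $1/N$, and always $X\le|\gamma|^2/2$. So this event contributes at most $1/2$ to $\mathbb EX$.

Now fix a sample outside this event. Partition the operators according to $j-1\le\kappa\operatorname{tr}A<j$, where $1\le j\le N$. Lemma 7 applies with $J=j/\kappa$ and $\ell'=C\ell$, and gives

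$$\mathbb E_\gamma e^X\le\sum_{j=1}^N\exp\Big(1-j+Cm^2\ell+C\sqrt{j\hat\tau_m\ell/\kappa}\Big)\le\exp\big(C\ell\,(m^2+\hat\tau_m/\kappa)\big).$$

In the last step we bounded the square root term by $j/2+C\hat\tau_m\ell/\kappa$ and summed a geometric series.

Jensen's inequality and averaging over the sample give $\mathbb EX\le C\ell(m^2+\tau_m/a)$. Together with (7) and (8), this proves the risk bound.

Finally, if $m$ attains the minimum in $a=r_2(N)$, then $m^2/N\le a$ and $\tau_m/(aN)\le\Lambda a$. Since $a\ge1/N$, Lemma 2 gives polynomial running time. ∎

## C The Lower Bounds

### C.1 Overview of the Proof

We multiply each vector $z_i$ by $\sqrt{1+\delta y_i}$, where $y_i$ is a secret sign. For $\delta\ll n^{-1/2}$, the natural fluctuation of $|z_i|$ conceals this change. We then sample the point $i$ with probability proportional to $1+\delta y_i$, too rarely for its count to reveal $y_i$.

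Under the null, the signs cannot be guessed. In the planted case, the sampling probabilities are almost exactly the square of a linear function of the rescaled vectors. An estimator that is too accurate must then recover the signs, and so it distinguishes the two cases.

### C.2 Two Facts About Signs

The *affinity* of two probability laws is $1-h^2/2$. It is multiplicative over products, and total variation is at most $h$.

**Lemma 8.** *Let $y$ be uniform on $\{\pm1\}^Q$. Suppose that the laws of the data under any two sign vectors differing in one coordinate have affinity at least $1-\zeta$. Then any guess $\hat y\in\{\pm1\}^Q$ agrees with $y$ in at least $3Q/4$ coordinates with probability at most $4/Q+4\sqrt{2\zeta}$.*

*Proof.* For $i\ne j$, condition on all signs except $y_i$. The total variation bound gives $\mathbb E[y_iy_j\hat y_i\hat y_j]\le\sqrt{2\zeta}$. Hence $\mathbb E(\langle y,\hat y\rangle/Q)^2\le1/Q+\sqrt{2\zeta}$, and Markov's inequality applies. ∎

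Next, suppose that two points have probabilities $c(1+\delta y)$ and $c(1-\delta y)$. Guess $y$ by comparing their estimated probabilities. If the guess is wrong, these two points contribute to $h^2$ at least

$$\frac c2\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big)^2\ge\frac{c\,\delta^2}2. \tag{9}$$

### C.3 The Reduction

Let $n,M,\sigma$ be as in Section 5.1. Let $B$ and $N$ be positive integers bounded by a polynomial in $n$. Put

$$\nu=n/N,\qquad\delta=(n\log n)^{-1/2},$$

and assume $BM\nu\le1$. Let $\mathcal X=\{o\}\cup([B]\times[M])$, with counting measure.

A *random instance* is built as follows.

1. For each block $b\in[B]$, draw an independent planted sample $(z_{b,i})_i$ with direction $\theta_b$.
2. Draw independent uniform signs $y_{b,2j}$, and set $y_{b,2j-1}=-y_{b,2j}$.
3. Define features in $\mathbb R\oplus(\mathbb R^n)^B$. Put $\phi(o)=(1,0,\dots,0)$. Let $\phi(b,i)$ equal $\sqrt{1+\delta y_{b,i}}\,z_{b,i}$ in the $b$-th copy of $\mathbb R^n$, and zero elsewhere.
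4. Set $F(x)=\langle(1,\sqrt\nu\,\theta_1,\dots,\sqrt\nu\,\theta_B),\phi(x)\rangle$ and $p=F^2/\|F\|^2$.

**Lemma 9.** *Suppose that a polynomial time algorithm, given $\phi$ and $N$ samples from $p$, returns $\hat p\ge0$ with*

$$h^2(\hat p,p)=o_P\Big(\frac{BM}{N\log n}\Big)$$

*along a sequence $n\to\infty$. Then Conjecture 4 is false.*

*Proof.* Given challenge vectors, choose $b^*\in[B]$ uniformly and use them as block $b^*$. Generate the other blocks and all signs as above. We then know $\phi$ everywhere, and we know $F$ outside block $b^*$.

Define $\tilde F=|F|$ outside that block, and $\tilde F(b^*,i)=\sqrt{\nu(1+\delta y_{b^*,i})}$. Put $S=\|\tilde F\|^2$ and $\tilde p=\tilde F^2/S$. Then $S\ge1$ and $\mathbb ES=1+BM\nu\le2$. Because the signs are paired, $S$ depends on neither the vectors nor the signs of block $b^*$.

Run the algorithm on $\phi$ and $N$ samples from $\tilde p$, stopping it if it exceeds its time bound. Guess each $y_{b^*,2j}$ by comparing $\hat p(b^*,2j)$ with $\hat p(b^*,2j-1)$. Declare "planted" if at least three quarters of these $M/2$ guesses are correct.

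*The null case.* Condition on $b^*$ and the other blocks. Given the signs, the vectors $\phi(b^*,i)\sim\mathcal N(0,(1+\delta y_{b^*,i})I_n)$ are independent of each other and of the sample.

Flipping one pair exchanges the variances $1\pm\delta$ in $2n$ Gaussian coordinates. Each coordinate has affinity $(1-\delta^2)^{1/4}$. Each observation has affinity at least $1-2\nu\delta^2$. The total affinity is therefore at least

$$(1-\delta^2)^{n/2}(1-2\nu\delta^2)^N\ge1-\tfrac52n\delta^2=1-o(1).$$

By Lemma 8, the test declares "planted" with probability $o(1)$.

*The planted case.* Here $\mathbb E(|\langle z_i,\theta\rangle|-1)^2\le2\sigma^2$. Both $F$ and $\tilde F$ have norm at least one, and projection onto the unit ball is 1-Lipschitz. Thus

$$\mathbb E\,h^2(p,\tilde p)\le\mathbb E\big\||F|-\tilde F\big\|^2\le2M\nu\sigma^2=\frac{2M}{Nn^2}. \tag{10}$$

The total variation between the two sample laws is at most $\sqrt N\,h(p,\tilde p)$. Its expectation tends to zero, since $M=o(n^2)$. We may therefore analyse the test as if the sample came from $p$.

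In that experiment all blocks are identically distributed, so $b^*$ is independent of $(p,\hat p)$. By the hypothesis and Markov's inequality, block $b^*$ contributes $o_P(M/(N\log n))$ to $h^2(\hat p,p)$. By (10), the same holds for its contribution to $h^2(\hat p,\tilde p)$.

By (9), each wrong guess contributes at least $\nu\delta^2/(2S)=1/(2SN\log n)$. Since $S=O_P(1)$, only $o_P(M)$ guesses are wrong. The test declares "planted" with probability $1-o(1)$. ∎

### C.4 Proof of Theorem 5

Suppose that the claimed bound fails for infinitely many $N$, and take $\eta=\varepsilon/2$. In each case we compute a model from $\phi$. We check that, with probability tending to one, it belongs to the stated class and has $p\in\mathcal P$. Markov's inequality and Lemma 9 then give a contradiction.

For (a) and (b), take $B=1$ and let $n$ be the largest integer with $n^4\le Nt_n$. Then $n\to\infty$ and

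$$\frac{n^2}N\le r_2(N)\le\frac{2(n+1)^2}N. \tag{11}$$

The upper bound follows by choosing $m=n+1$. The lower bound is clear for $m\ge n$, and for $m<n$ it follows from $t_m\ge t_n\ge n^4/N$. Consequently $N^{-\varepsilon}r_2=o(M/(N\log n))$.

Put $\lambda=n^3/N\le t_n/n$. Then $M\nu\le n^{-\eta}\lambda\le1$.

**Part (a).** We first check that $N$ is polynomial in $n$. The two-point model with counting measure and kernel $\operatorname{diag}(2,2t_1)$ lies in $\mathcal M(t,4)$. It contains every Bernoulli law with parameter at most $t_1$, so every estimator has risk $\Omega(1/N)$. By (11), this forces $n\ge N^{\varepsilon/4}$ eventually along our sequence.

Let $\mathcal H$ consist of the linear functions of $\phi$, with norm

$$\|f\|_{\mathcal H}^2=\frac12f(o)^2+\frac1{2\lambda}\sum_{x\ne o}f(x)^2. \tag{12}$$

The eigenvalues are $2$, once, and $2\lambda$, at most $n$ times. Hence $\tau_0\le4$, while $\tau_j\le2t_n\le2t_j$ for $1\le j\le n$ and $\tau_j=0$ for $j>n$. The model lies in $\mathcal M(t,4)$.

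Finally, $\mathbb E\sum_{x\ne o}F(x)^2=M\nu=o(\lambda)$. So $F/\|F\|$ has $\mathcal H$-norm at most one with probability tending to one.

**Part (b).** Here $N\asymp n^{\beta+3}$ and $N\ge n^{\beta+3}$. Place the points in $\mathbb R^{1+n}$ at

$$\xi_o=\phi(o),\qquad\xi_i=n^{-\beta/2}\phi(1,i).$$

Give them masses $\mu(\xi_x)=\pi_xe^{|\xi_x|^2}$, where $\pi_o=2$ and $\pi_i=2/M$.

The Gaussian kernel has feature map $e^{-|\xi|^2/2}\Gamma(\xi)$, where $\Gamma(\xi)=\bigoplus_{l\ge0}\xi^{\otimes l}/\sqrt{l!}$. Thus $f(\xi)=\langle\Theta,\xi\rangle e^{-|\xi|^2/2}$ has $\mathcal H$-norm at most $|\Theta|$. Choose

$$\Theta=\frac{\big(1,\sqrt{\nu Mn^\beta}\,\theta_1\big)}{\sqrt2\,\|F\|},$$

where $\|F\|$ still refers to counting measure. Then $|\Theta|\le1$ and $f(\xi_x)^2\mu(\xi_x)=p(x)$. So the law $p$ has a $\mu$-density in $\mathcal P$. The Hellinger distance is unaffected by this change of reference measure.

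It remains to check the eigenvalues, which are those of $\sum_x\pi_x\Gamma(\xi_x)\otimes\Gamma(\xi_x)$. With probability tending to one, $|z_{1,i}|^2\le2n$ for all $i$. On that event $|\xi_i|^2\le\varrho:=4n^{1-\beta}\le1$ for large $n$.

Apply (2) first to the span of $\Gamma(\xi_o)$ and the degree zero direction. Then apply it after adding the $n$ degree one directions of the block. This gives

$$\tau_0\le4e,\qquad\tau_2\le2(e^\varrho-1)\le16n^{1-\beta},\qquad\tau_{n+2}\le2(e^\varrho-1-\varrho)\le32n^{2-2\beta}.$$

Also $\tau_{M+1}=0$. Use the three bounds for $j\le1$, for $2\le j\le n+1$, and for $n+2\le j\le M$, respectively. In these ranges $j+1$ is at most $2$, $2n$ and $n^2$. In every case $\tau_j\le2^{\beta+4}(j+1)^{1-\beta}$.

**Part (c).** Take

$$n=\big\lfloor\min\{D-1,\sqrt{N/D}\}\big\rfloor,\qquad B=\lfloor(D-1)/n\rfloor .$$

Since $\alpha>1$, both $B$ and $N$ are polynomial in $n$. Also $BM\nu\le Dn^2/N\le1$. The linear functions of $\phi$ form a space of dimension at most $Bn+1\le D$, and this space contains $F$. Finally,

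$$\frac{BM}N\asymp n^{-\eta}\,\frac{Dn}N\asymp n^{-\eta}\min\Big\{\frac{D^2}N,\sqrt{\frac DN}\Big\}.$$

The supposed risk is therefore $o(BM/(N\log n))$, and Lemma 9 applies. ∎

### C.5 Proof of Theorem 6

Keep $n,\lambda,\nu,\delta$ from part (a), and put $n'=\lfloor n/2\rfloor$. Let $\mathcal X=\{o\}\cup([n']^2\times\{\pm\})$, with counting measure.

Let $\mathcal H$ consist of the functions with arbitrary $f(o)$ and with $f(i,j,\pm)=u_i\pm w_j$ for some $u,w\in\mathbb R^{n'}$. Equip it with the norm (12). As before, this model lies in $\mathcal M(t,4)$.

For a uniformly random $n'\times n'$ sign matrix $y$, define

$$p_y(o)=\frac1S,\qquad p_y(i,j,\pm)=\frac{\nu(1\pm\delta y_{ij})}S,\qquad S=1+2n'^2\nu\le2 .$$

The operator norm of $y$ is $O_P(\sqrt n)$. So, with probability tending to one,

$$\begin{pmatrix}I&\delta y\\ \delta y^\top&I\end{pmatrix}\succeq0 .$$

On this event, write the matrix as a sum of outer products of vectors $(u^l,w^l)$. Then $\sum_l(u^l_i\pm w^l_j)^2=2\pm2\delta y_{ij}$, so $p_y$ is a finite sum of squares from $\mathcal H$. By (12), their squared norms sum to at most $\frac12+n'^2\nu/\lambda\le1$. Hence $p_y\in\mathcal Q$.

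Flipping one entry of $y$ leaves the two sample laws with affinity at least $1-2N\nu\delta^2=1-o(1)$. By Lemma 8, the guesses derived from any estimator are wrong on at least $n'^2/4$ entries with probability tending to one. By (9), the loss is then at least $n'^2/(16N\log n)$.

Both events hold together with probability tending to one. So some $p_y\in\mathcal Q$ has risk at least $c\,n^2/(N\log n)$, and (11) completes the proof. ∎
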